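\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Nonconvex HJ equations and the limits of policy iteration]{Circuit evaluation by nonconvex Hamilton--Jacobi equations and the limits of policy iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether policy iteration, or any other parallel method, can solve nonconvex Hamilton--Jacobi equations in few steps when the viscosity is small.
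Let $H$ be any Lipschitz function that is not convex, not concave, and not the sum of a linear function and a function of one linear coordinate.
We first show that $\partial_tu=H(\nabla u)+c(t,x)$ evaluates arbitrary Boolean circuits, with data of polynomial size and a polynomially small gap.
For a class of bounded Hamiltonians in the plane, one can take $c=0$.
Hence these equations have no solver of polynomial size and polylogarithmic depth unless $\mathsf P\subset\mathsf{NC}/\mathrm{poly}$.
Unconditionally, monotone methods need polynomial depth, while logarithmic depth suffices for convex or concave $H$.
We then construct planar games with oscillating coefficients that, at viscosity $\nu$, run order $1/(\nu|\log\nu|)$ steps of a given one-dimensional cellular automaton.
So no parallel method lowers the exponent in the $O(1/\nu)$ iteration bound of Guo, Tran and Zhang, unless all such automata admit a polynomial parallel speed-up.
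\end{abstract}

\maketitle

\section{Introduction}

\subsection{Settings}
We consider, for $\nu\ge0$, the Cauchy problem
\begin{equation}\label{HJ}
\begin{cases}
\partial_tu=\cH(t,x,\nabla u)+\frac\nu2\Delta u\qquad&\text{in }(0,1]\times\R^d,\\
u(0,\cdot)=g&\text{on }\R^d.
\end{cases}
\end{equation}
After a reversal of time, it describes the value of a zero-sum differential game with drift $f$, running cost $c$ and terminal cost $g$ when
\begin{equation}\label{game}
\cH(t,x,p)=\max_{b\in B}\min_{a\in A}\big[c(t,x,a,b)+p\cdot f(t,x,a,b)\big].
\end{equation}
Policy iteration (PI) replaces \eqref{HJ} by a sequence of linear problems. Each step selects controls that attain \eqref{game} at the gradient of the previous iterate, and solves the equation with these controls frozen.

Guo, Tran and Zhang \cite{GTZ} proved that PI converges geometrically without any convexity of $\cH$. Their constant is exponentially large in $1/\nu$, and so the guaranteed number of iterations grows like $1/\nu$. It is natural to hope that a better analysis, or a better iteration using damping, continuation in $\nu$ or coarse grids, removes this growth. Our purpose is to show that the obstruction lies in the equation, and to identify the Hamiltonians for which it occurs.

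\subsection{Discrete space-time schemes and parallel methods}
Let $\ell\ge1$ be a Lipschitz constant of $\cH$ in $p$; in the case \eqref{game} we take $\ell\ge\|f\|_\infty$. With centered differences $\nabla^h$, $\Delta^h$ on $h\Z^d$ and $1/\tau\in\N$, the scheme of \cite{GTZ} reads
\begin{equation}\label{scheme}
V(t+\tau,\cdot)=\cF_t(V(t,\cdot)),\quad
\cF_t(U):=U+\tau\cH(t,\cdot,\nabla^hU)+\tfrac{\tau\nu}2\Delta^hU,\quad V(0,\cdot)=g.
\end{equation}
Here $\nu\le1$ is the total viscosity, physical and numerical. The scheme is monotone if
\begin{equation}\label{CFL}
\ell h\le\nu,\qquad d\nu\tau\le h^2.
\end{equation}
If also $\tau\le\nu/C$, then by \cite[Theorem 1.1]{GTZ} the policy iterates $V_n$ satisfy
\begin{equation}\label{GTZ}
\|V_n-V\|_\infty^2\le Ce^{C/\nu}2^{-n},
\end{equation}
where $C$ depends only on $d$, $\|c\|_\infty$, $\|f\|_\infty$ and $\|g\|_\infty$.

To compare PI with other methods, we use Boolean circuits with gates of fan-in at most two. The \emph{size} of a circuit is its number of nodes, and its \emph{depth} is the length of its longest path. Depth measures parallel time. A circuit that computes $V(1,0)$ receives the grid values of $g$, rounded to $O(\log(1/h))$ binary digits. It may depend arbitrarily on $\cH$ and on the mesh.

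Assume $\tau\ge h^{O(1)}$, and call an iteration \emph{parallel} if each step is carried out by a circuit of size $h^{-O(1)}$ and depth $(\log(1/h))^{O(1)}$. With finite control sets and rounded coefficients, PI is parallel. Indeed, only polynomially many grid points influence $V(1,0)$, and the improvement step is pointwise. The evaluation step composes $1/\tau$ affine maps, which a balanced tree of matrix products does in depth $O(\log^2(1/h))$. The notion also covers variants of PI built from polylogarithmically many such linear solves, transfers between grids and pointwise arithmetic operations per step.

We write truth values as $\pm1$. A \emph{monotone circuit} has only the gates $\max$ and $\min$. It always has size $N\ge2$, and $F(s)$ denotes its output on the input $s$. A family of functions $(g_s)$ is \emph{simple} if, for each $x$, the value $g_s(x)$ depends on at most one coordinate of $s$ and is nondecreasing in it. Thus a simple family only records the input. Finally, $\|\cdot\|_{\Lip}$ is the sum of the supremum norm and the Lipschitz constant.

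\subsection{Main results}
We begin with the first-order equation
\begin{equation}\label{forced}
\partial_tu=H(\nabla u)+c(t,x)\quad\text{in }(0,1]\times\R^d,\qquad u(0,\cdot)=g.
\end{equation}
We call $H$ \emph{one-dimensional} if $H(p)=H_1(\xi\cdot p)+b\cdot p$ for some $\xi,b\in\R^d$ and $H_1:\R\to\R$.

\begin{theorem}\label{T1}
Let $H:\R^d\to\R$ be Lipschitz, and neither convex, nor concave, nor one-dimensional. There is $C=C(H)$ with the following property. For every monotone circuit $F$ of size $N$, there are a running cost $c$ and a simple family $(g_s)$ with
\[
\|c\|_{\Lip}\le N^C,\qquad\|g_s\|_{\Lip}\le C,
\]
such that the viscosity solution $u_s$ of \eqref{forced} with $g=g_s$ satisfies
\[
F(s)\,u_s(1,0)\ge N^{-C}\qquad\text{for all inputs }s.
\]
If $H$ is $C^3$ near a point where $D^2H$ has eigenvalues of both signs, then we can take $\|c\|_{\Lip}\le C$.
\end{theorem}

For instance, the theorem applies to $|p_1|-|p_2|$, and to the Hamiltonian $\big||p|-1\big|$ from \cite[Example 3.1]{GTZ} in every dimension $d\ge2$.

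In Theorem \ref{T1}, the circuit is stored in $c$. Our next result stores it in the initial datum of a planar equation with constant coefficients. We assume that for some $C_0\ge1$,
\begin{equation}\label{S}
\begin{cases}
|H|\le1,\qquad H(p_1,0)\ge0\ge H(0,p_2),\\[2pt]
H(p)\ge1-C_0\frac{1+|p_2|}{|p_1|}\ \ (p_1\neq0),\qquad
H(p)\le-1+C_0\frac{1+|p_1|}{|p_2|}\ \ (p_2\neq0).
\end{cases}
\end{equation}
Two examples, with $C_0=1$ and $C_0=2$ respectively, are
\[
\frac{p_1^2-p_2^2}{1+|p|^2}\qquad\text{and}\qquad\max\big\{-1,\min\{1,|p_1|-|p_2|\}\big\}.
\]
The second comes from a game \eqref{game} with three controls for each player.

\begin{theorem}\label{T2}
Let $H:\R^2\to\R$ be Lipschitz and satisfy \eqref{S}. There is $C=C(C_0)$ such that for every monotone circuit $F$ of size $N$, there is a simple family $(g_s)$ with $\|g_s\|_\infty\le2$ and $\|g_s\|_{\Lip}\le CN^{14}$, for which the solution of
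\[
\partial_tu_s=H(\nabla u_s),\qquad u_s(0,\cdot)=g_s
\]
satisfies $F(s)\,u_s(1,0)\ge1/(CN^2)$ for all inputs $s$.
\end{theorem}

We next determine how many sequential steps survive at viscosity $\nu$. A \emph{cellular automaton} has cells indexed by $\Z$, each holding a letter from a finite alphabet with at least two letters. All cells are updated at once, by a fixed function of the cell and its two neighbors.

\begin{theorem}\label{T3}
Fix a cellular automaton and a letter $\alpha$. There are $C>0$ and a planar Hamiltonian
\[
\cH_0(t,x,p)=f(t,x)\cdot p+m(t,x)|p_1|,
\]
with smooth bounded coefficients that are $1$-periodic in $t$ and $x_1$, such that the following holds. Let $M\ge2$ be an integer and $\nu\le1/(CM\log M)$. Let $h,\tau$ satisfy \eqref{CFL} and $1/(Mh),\,1/(M\tau)\in\N$.

For each initial configuration there is a datum $g$ with $|g|\le1$, each value of which depends on at most one cell, such that the solution of \eqref{scheme} with $\cH=\cH_0(Mt,Mx,p)$ satisfies $V(1,0)\ge\frac12$ if cell $0$ holds $\alpha$ after $M$ steps, and $V(1,0)\le-\frac12$ otherwise.
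\end{theorem}

These theorems turn any fast solver into a way of speeding up general computations.

\begin{corollary}\label{C1}
\begin{itemize}
\item[(a)] Let $H$ be as in Theorem \ref{T1} and $\cH=H+c$. Take $\nu=\kappa h$ and $\tau=h/k$, with $1/h\in\N$ and fixed integers $\kappa\ge\ell$, $k\ge d\kappa$. Suppose that for all small $h$ and each $c$ with $\|c\|_{\Lip}\le h^{-1/4}$, a circuit of size $h^{-O(1)}$ and depth $D(h)$ computes $V(1,0)$ within $h^{1/4}$ whenever $\|g\|_{\Lip}\le h^{-1/4}$. Then every Boolean circuit of size $N$ is equivalent to one of size $N^{O(1)}$ and depth $D(N^{-C})+O(1)$. For $H$ as in Theorem \ref{T2}, it suffices to make the assumption for $c=0$ and $\|g\|_\infty\le2$.
\item[(b)] In Theorem \ref{T3}, let $\nu=1/(CM\log M)$. Suppose that, on some admissible meshes with $h,\tau\ge\nu^{O(1)}$, circuits of size $\nu^{-O(1)}$ and depth $\nu^{-\gamma}$, $\gamma>0$, compute $V(1,0)$ within $\frac14$ for $|g|\le1$. Then circuits of size $M^{O(1)}$ and depth $M^{\gamma+o(1)}$ decide whether cell $0$ holds $\alpha$ after $M$ steps.
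\end{itemize}
\end{corollary}

\begin{remark}
Suppose that a parallel iteration had error at most $C_h2^{-n}$ in the setting of (a), with $\log C_h$ polylogarithmic in $1/h$. Then all polynomial-size circuits could be flattened to polylogarithmic depth, that is, $\mathsf P\subset\mathsf{NC}/\mathrm{poly}$. This is widely believed to be false; see \cite{GHR}.

The Hamiltonian in (b) has the form \eqref{game} with $A=B=\{\pm1\}$, no running cost and a drift bounded independently of $M$. By \eqref{GTZ}, PI reaches any fixed accuracy in $O(1/\nu)$ steps, however fine the mesh. A parallel iteration that always needs only $\nu^{-\gamma}$ steps, with $\gamma<1$, would give a polynomial parallel speed-up of every cellular automaton, and so of every one-tape Turing machine. We know of no such speed-up.
\end{remark}

For monotone methods, no complexity hypothesis is needed. A \emph{monotone network} is a finite acyclic graph whose inputs are point values of $g$, and whose other nodes apply arbitrary nondecreasing functions of at most two real arguments. A maximum, a minimum or a nonnegative combination of $k$ terms has depth $O(\log k)$. Thus the model allows very wide stencils, and exact solution of monotone linear schemes whose coefficients do not depend on $g$.

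Let $D_H(L)$ be the least $D$ such that, for each $c$ with $\|c\|_{\Lip}\le L$, some monotone network of depth at most $D$ approximates the value $u(1,0)$ in \eqref{forced} within $1/L$ for all $\|g\|_{\Lip}\le L$.

\begin{corollary}\label{C2}
Let $H:\R^d\to\R$ be Lipschitz. If $H$ is convex or concave, then $D_H(L)=O(\log L)$. If $H$ is neither convex, nor concave, nor one-dimensional, then $D_H(L)\ge L^\gamma$ for some $\gamma>0$ and all large $L$. For $H$ as in Theorem \ref{T2}, this lower bound already holds with $c=0$.
\end{corollary}

\begin{remark}
We do not classify the one-dimensional Hamiltonians that are neither convex nor concave. Nor do we know whether the running cost can be removed from Theorem \ref{T1} in general. The exponents in Theorems \ref{T1} and \ref{T2} are not optimized.
\end{remark}

We now mention the most closely related work. For first-order control problems, PI with numerical viscosity was analyzed in \cite{TTZ}, again with a constant exponential in $1/h$. For discounted problems, \cite{CK} obtains a sufficient count of order $h^{-1}\log(1/h)$ and observes much smaller counts numerically. Newton's method for nonconvex viscous equations is studied in \cite{GGKTZ}, which includes a conditional convergence criterion for small viscosity. Examples in which Howard's algorithm itself is slow are classical; see \cite{SR}. Our results concern all parallel methods.

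The closest published hardness results concern discrete models. The link between games and circuits goes back to \cite{CKS,Gol}. In \cite{PT}, Markov decision problems are shown to be $\mathsf P$-complete, while deterministic ones are parallelizable. Hardness of predicting majority-type automata is proved in \cite{Moore,GMPT}, and the idea of using time to cross signals in the plane appears in the latter. The lower bound in Corollary \ref{C2} rests on \cite{RM,BEGJ}.

There are two main difficulties. First, $H$ is prescribed, so we cannot design the moves of a game. We use the running cost to move the background gradient rapidly, which replaces $H$ by an average of its translates. Such an average can be given a nondegenerate saddle, except in the three excluded cases (Lemma \ref{L.saddle}). This reduces Theorem \ref{T1} to one quadratic equation.

Second, in Theorem \ref{T2} there is no coefficient to vary. Here we use that $|H|\le1$. A point where $g$ is large keeps a positive value for a known time, and so acts as a temporary boundary condition. Nested thin walls with different lifetimes then supply a program that changes in time.

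\subsection*{Organization of the paper}
Section \ref{S2} collects known facts and an algebraic lemma. Theorems \ref{T1}, \ref{T2} and \ref{T3} are proved in Sections \ref{S3}, \ref{S4} and \ref{S5}, respectively. The corollaries are derived in Section \ref{S6}.

\section{Preliminaries}\label{S2}

We use the following standard facts about \eqref{forced}; see \cite{Tran}. For Lipschitz data there is a unique Lipschitz viscosity solution. The comparison principle holds in $\R^d$ and in bounded cylinders. The value $u(1,0)$ depends only on the data in $\{|x|\le\ell\}$. Moreover,
\begin{equation}\label{grad}
\|\nabla u(t,\cdot)\|_\infty\le\|\nabla g\|_\infty+\int_0^t\|\nabla c(t',\cdot)\|_\infty\,dt'.
\end{equation}
The same holds for $H(P(t)+p)$ with $P$ smooth. Since \eqref{grad} does not involve $H$, we may also use locally Lipschitz Hamiltonians when comparing Lipschitz functions.

Under \eqref{CFL}, the map $\cF_t$ is order preserving and commutes with constants. If $\cH=H+c$, $\nu=\kappa h$ and $\|g\|_{\Lip},\|c\|_{\Lip}\le\Lambda$, then
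\begin{equation}\label{CL}
|V(1,0)-u(1,0)|\le C(d,\ell,\kappa)\,\Lambda\,h^{1/2}.
\end{equation}
For $\Lambda=1$ this is the classical estimate of \cite{CL,Sou}. The general case follows by dividing by $\Lambda$, because $H(\Lambda p)/\Lambda$ has the same Lipschitz constant as $H$.

We need one result from circuit complexity. It was proved for Boolean gates in \cite{RM} and extended to real gates in \cite{BEGJ}.

\begin{theorem}[\cite{BEGJ}]\label{T.BEGJ}
There are $\eps>0$ and Boolean functions $\mathrm{Gen}_n$, computed by monotone circuits of size $n^{O(1)}$, with the following property. For large $n$, every circuit that computes $\mathrm{Gen}_n$ using nondecreasing real functions of at most two arguments as gates has depth at least $n^\eps$.
\end{theorem}

The next lemma explains the hypotheses of Theorem \ref{T1}. A symmetric matrix is \emph{indefinite} if it has eigenvalues of both signs.

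\begin{lemma}\label{L.saddle}
Let $H$ be Lipschitz, and neither convex, nor concave, nor one-dimensional. There is a smooth, compactly supported probability density $\mu$ such that $G(q):=\int H(p+q)\mu(p)\,dp$ has an indefinite Hessian at $q=0$.
\end{lemma}

\begin{proof}
As $\mu$ varies, the matrices $D^2G(0)$ form a convex set $\mathcal C$. It contains $D^2H_\eps(p)$ for every $p$ and every standard mollification $H_\eps$ of $H$. Suppose that all elements of $\mathcal C$ are semidefinite. Since $H$ is neither concave nor convex, $\mathcal C$ contains nonzero matrices $A\ge0$ and $A'\le0$.

For any such pair, the segment from $A$ to $A'$ is covered by the closed cones $\{X\ge0\}$ and $\{X\le0\}$. By connectedness it meets their intersection $\{0\}$, so $A'$ is a multiple of $A$. Hence $\mathcal C\subset\R A$, and $D^2H_\eps=\lambda_\eps(p)A$.

If $A=\xi\otimes\xi$, then $\partial_eH_\eps$ is constant for all $e\perp\xi$. Letting $\eps\to0$ shows that $H$ is one-dimensional, a contradiction.

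If $A$ has rank $k\ge2$, choose linear coordinates in which $A=\mathrm{diag}(1,\dots,1,0,\dots,0)$. Given $j$, take $i\le k$ with $i\ne j$. Then $\partial_j\lambda_\eps=\partial_j\partial_{ii}H_\eps=\partial_i\partial_{ij}H_\eps=0$. So $\lambda_\eps$ is constant, and it vanishes because $H_\eps$ is Lipschitz. Thus $H$ is affine, again a contradiction.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S3}

Number the nodes of the circuit $1,\dots,N$, so that each gate comes after its inputs and $N$ is the output. We first treat the model equation
\begin{equation}\label{model}
\partial_tW=(\partial_{y_1}W)^2-(\partial_{y_2}W)^2+R(t,y),\qquad y\in\R^2.
\end{equation}

\begin{lemma}\label{L.model}
There are a time $S\in[1,17N^4]$, a function $R$ and a simple family $(W_s^0)$ such that the solutions of \eqref{model} with $W_s(0,\cdot)=W_s^0$ satisfy
\[
|W_s(S,0)-F(s)|\le\tfrac18,\qquad\|R\|_{\Lip}+\|W_s^0\|_{\Lip}+\|\nabla W_s\|_\infty\le N^C,
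\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Given nonempty sets $E_1,\dots,E_N\subset\{1,\dots,N\}$, a \emph{min-step} sends $r\in\{\pm1\}^N$ to $r'$ with $r'_i=\min_{j\in E_i}r_j$. A \emph{max-step} is defined likewise. Start with $r$ equal to $s$ at the input nodes and to $1$ elsewhere. Then $2N$ alternating steps evaluate the circuit. The $k$-th pair of steps updates node $k$ if it is a gate, and has $E_i=\{i\}$ for all other nodes.

Fix smooth functions $\beta,\chi:\R\to[0,\infty)$ such that $\beta\le\beta(0)=2$ and $\operatorname{supp}\beta\subset(-\frac14,\frac14)$, while $\chi\le1$, $\chi=1$ on $[-\frac14,\frac14]$ and $\operatorname{supp}\chi\subset(-\frac12,\frac12)$. Below, $i$ and $j$ range over $\{1,\dots,N\}$. We say that the \emph{rows} of a function $w$ carry $r$ with error $\eps$ if, for all $i,j$ and all $z\in\R$,
\begin{equation}\label{rows}
w(z,j)\le r_j+\eps,\qquad w(i,z)\ge1-\sum_{j:\,r_j=-1}\beta(z-j)-\eps.
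\end{equation}
Its \emph{columns} carry $r$ with error $\eps$ if
\begin{equation}\label{cols}
w(i,z)\ge r_i-\eps,\qquad w(z,j)\le-1+\sum_{i:\,r_i=1}\beta(z-i)+\eps.
\end{equation}
The map $w(y_1,y_2)\mapsto-w(y_2,y_1)$, $r\mapsto-r$ exchanges these two notions. It also exchanges min-steps and max-steps, and preserves \eqref{model} if it is applied to $R$ as well.

Take $W_s^0(y)=1-\sum_{r_j=-1}\beta(y_2-j)$ for the starting vector $r$. This family is simple, and its rows carry $r$ with error $0$.

\smallskip
\emph{Step 1: the running cost.} For a min-step, set
\begin{align*}
K(y)&:=-2+\sum_i\beta(y_1-i)+2\sum_i\chi(y_1-i)\Big(1-\sum_{j\in E_i}\chi(y_2-j)\Big),\\
\Pi(z)&:=\sum_i\big[\beta'(z-i)^2+4\chi'(z-i)^2\big].
\end{align*}
The step uses a short time interval of length $\vartheta\le\frac12$, followed by a long one of length $S_0:=8N^3$. On the long interval, $R=-\Pi(y_1)$. On the short interval, $R$ interpolates linearly from its previous value (initially $0$) to $-\Pi(y_1)$. To this we add $K(y)$ times a hat function of $t$ with integral $1$. Max-steps are defined by the symmetry above.

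The norms $\|K\|_{\Lip}$ and $\|\Pi\|_{\Lip}$ are bounded independently of $N$. By \eqref{grad}, $|\nabla W|\le L:=CN^4$, whatever the value of $\vartheta$. We may assume $L^2\ge\|\Pi\|_\infty$, and we choose $\vartheta:=1/(64NL^2)$. The stated bounds on $S$ and on the norms follow.

\smallskip
\emph{Step 2: the short interval.} Suppose that the rows carry $r$ with error $\eps$ at the start of a min-step. Since $|\partial_tW-R|\le L^2$, the short interval adds $K$ to $W$ up to an error $2\vartheta L^2=1/(32N)$. Put $\eps':=\eps+1/(32N)$. We claim that at its end
\begin{equation}\label{kick}
W(i,z)\ge r'_i-\eps',\qquad W(z,j)\le\Psi_j(z)+\eps',\qquad\text{where }\Psi_j(z):=r_j+K(z,j).
\end{equation}
The second inequality is immediate from \eqref{rows}. For the first, note that $K(i,z)\ge0$, which settles the case $r_i'=-1$. If $r'_i=1$, then no $j$ with $r_j=-1$ lies in $E_i$. For such $j$, we have $K(i,z)=2$ wherever $\beta(z-j)\ne0$, and the inequality follows.

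We also have
\begin{equation}\label{Psi}
(\Psi_j')^2\le\Pi,\qquad\min_j\Psi_j(z)\le-1+\sum_{i:\,r'_i=1}\beta(z-i).
\end{equation}
The first bound holds because $\beta'$ and $\chi'$ have disjoint supports. For the second, suppose $|z-i|<\frac12$ and choose $j\in E_i$ with $r_j=r'_i$. Then $\Psi_j(z)=r_i'-2+\beta(z-i)$, which is enough for either value of $r_i'$. If there is no such $i$, then $\Psi_j(z)=r_j-2\le-1$.

\smallskip
\emph{Step 3: the long interval.} Restart time at $0$. The function $r'_i-\eps'-L|y_1-i|$ is a subsolution, because $L^2\ge\Pi$ and $\Pi(i)=0$. It lies below $W$ initially. Hence the first inequality in \eqref{kick} persists.

Next, fix $j,j'$, set $v:=(j'-j)/S_0$, and consider
\[
\overline W(t,y):=\Psi_j(y_1)+\eps'+L|y_2-j-vt|+\tfrac14v^2t.
\]
A smooth function touching $\overline W$ from below has gradient $(\Psi_j',q)$ and time derivative $-qv+v^2/4$, for some $|q|\le L$. By \eqref{Psi},
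\[
-qv+\tfrac14v^2\ge-q^2\ge(\Psi_j')^2-q^2-\Pi.
\]
So $\overline W$ is a supersolution, and it lies above $W$ initially. Therefore
\[
W(S_0,z,j')\le\Psi_j(z)+\eps'+\frac{N^2}{4S_0}\qquad\text{for every }j.
\]
Minimizing over $j$ and using \eqref{Psi}, we see that the columns carry $r'$ with error $\eps+1/(16N)$.

By symmetry, a max-step leads from columns back to rows with the same loss. After $2N$ steps, the rows carry the values of all nodes with error $\frac18$. By \eqref{rows}, $W(S,1,N)$ is within $\frac18$ of $F(s)$. We finish by translating $(1,N)$ to the origin.
\end{proof}

From now on, constants may depend on the Hamiltonian, but not on the circuit.

\begin{lemma}\label{L.smooth}
Let $G:\R^d\to\R$ be Lipschitz, and $C^3$ near $0$ with $D^2G(0)$ indefinite. There are $\eta=N^{-C}$, a function $c_0$ and a simple family $(w_s^0)$ with $\|c_0+G(0)\|_{\Lip}\le1$ and $\|w_s^0\|_{\Lip}\le1$, such that the solutions of
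\begin{equation}\label{Geq}
\partial_tw_s=G(\nabla w_s)+c_0,\qquad w_s(0,\cdot)=w_s^0
\end{equation}
satisfy $|w_s(1,0)-\eta F(s)|\le\eta/4$.
\end{lemma}

\begin{proof}
Choose $\xi,\zeta\in\R^d$ such that $\frac12p\cdot D^2G(0)p=q_1^2-q_2^2$ for $p=q_1\xi+q_2\zeta$. With $b:=DG(0)$, define
\begin{gather*}
Y(t,x):=(S/\eta)^{1/2}\big(\xi\cdot(x+(t-1)b),\ \zeta\cdot(x+(t-1)b)\big),\\
\tilde w_s:=\eta W_s(St,Y),\qquad c_0:=\eta SR(St,Y)-G(0),\qquad w_s^0:=\tilde w_s(0,\cdot).
\end{gather*}
Then, in the viscosity sense,
\[
\partial_t\tilde w_s=G(0)+b\cdot\nabla\tilde w_s+\tfrac12\nabla\tilde w_s\cdot D^2G(0)\nabla\tilde w_s+c_0.
\]
By Lemma \ref{L.model}, both $\|\tilde w_s(t,\cdot)\|_{\Lip}$ and $\|c_0+G(0)\|_{\Lip}$ are at most $\eta^{1/2}N^{C'}$, with $C'$ independent of $\eta$. Taylor's formula shows that $\tilde w_s$ solves \eqref{Geq} up to an error $O(\eta^{3/2}N^{3C'})$. For $C$ large, the norms are at most $1$ and the error is at most $\eta/8$. By comparison, $|w_s-\tilde w_s|\le\eta/8$. Finally, $\tilde w_s(1,0)=\eta W_s(S,0)$.
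\end{proof}

The following averaging estimate is a quantitative use of the perturbed test function method of Evans \cite{Evans}.

\begin{lemma}\label{L.avg}
Let $G$ be as in Lemma \ref{L.saddle}, let $w=w_s$ solve \eqref{Geq}, and let $\delta\in(0,\frac12)$. There is a smooth path $P:[0,1]\to\R^d$, independent of $s$, with $\|P\|_\infty\le C$ and $\|P\|_{C^2}\le\delta^{-C}$, such that the solution of
\[
\partial_tw^\delta=H(P(t)+\nabla w^\delta)+c_0,\qquad w^\delta(0,\cdot)=w_s^0
\]
satisfies $|w^\delta-w|\le C\delta$.
\end{lemma}

\begin{proof}
Cover $\operatorname{supp}\mu$ by $O(\delta^{-d})$ disjoint cubes of side $\delta$. Take a $1$-periodic step function that stays at the center of each cube for a time equal to the $\mu$-mass of that cube. Mollify it at scale $\delta^{d+1}$, which changes it on a set of measure $O(\delta)$ per period. Call the result $P_1$, and put $P(t):=P_1(t/\delta^2)$. If $H_\delta$ is the mollification of $H$ at scale $\delta$, then
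\[
\overline H(q):=\int_0^1H_\delta(P_1(t)+q)\,dt\qquad\text{satisfies}\qquad\|\overline H-G\|_\infty\le C\delta.
\]
The corrector $\varphi(t,q):=\int_0^t[H_\delta(P(t')+q)-\overline H(q)]\,dt'$ is $C^1$ and $\delta^2$-periodic in $t$. Hence $|\varphi|+|\nabla_q\varphi|\le C\delta^2$. Define
\[
\Phi(t,z):=\frac{|z|^2}{2\delta}+\varphi\Big(t,\frac z\delta\Big).
\]
Then $|\nabla\Phi-z/\delta|\le C\delta$, and consequently
\begin{equation}\label{Phi}
\big|\partial_t\Phi-H(P(t)+\nabla\Phi)+G(\nabla\Phi)\big|\le C\delta.
\end{equation}

Both $w$ and $w^\delta$ are bounded, and $2$-Lipschitz in $x$ by \eqref{grad}. For $0<\eps<\delta$, consider a maximum point of
\[
w^\delta(t,x)-w(t,y)-\Phi(t,x-y)-C_1\delta t-\eps(1+|x|^2)^{1/2}.
\]
There $|\nabla\Phi|\le2$, so $|x-y|\le C\delta$. If $t>0$, the usual doubling of variables gives
\[
C_1\delta+\partial_t\Phi\le H(P(t)+\nabla\Phi)+\ell\eps-G(\nabla\Phi)+|x-y|.
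\]
For $C_1$ large, this contradicts \eqref{Phi}. So $t=0$, and the maximum is at most $C\delta$. Taking $x=y$ and letting $\eps\to0$ gives $w^\delta-w\le C\delta$. The opposite bound follows by exchanging $w$ and $w^\delta$ and replacing $\varphi$ by $-\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Apply Lemma \ref{L.smooth} to the function $G$ from Lemma \ref{L.saddle}. Then apply Lemma \ref{L.avg} with $\delta$ a small multiple of $\eta$, so that $|w^\delta(1,0)-\eta F(s)|\le\eta/2$. The function $P(t)\cdot x+w^\delta(t,x)$ solves \eqref{forced} with
\[
c=c_0+P'(t)\cdot x,\qquad g_s=P(0)\cdot x+w_s^0.
\]
Multiply $c$ and $g_s$ by a fixed nonnegative cutoff equal to $1$ on $\{|x|\le\ell\}$. This does not change the value at $(1,0)$, and gives the required bounds.

If $H$ is $C^3$ near $p_0$ and $D^2H(p_0)$ is indefinite, no averaging is needed. We take $G=H(p_0+\cdot)$ and $P\equiv p_0$, and then $\|c\|_{\Lip}\le C$.
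\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S4}

\subsection{A lattice machine}
A \emph{state} is a map $\sigma:\Z^2\to\{\pm1\}$. A \emph{move} uses one edge of the lattice. A horizontal edge replaces the values at both endpoints by their maximum, and a vertical edge replaces them by their minimum.

\begin{lemma}\label{L.machine}
Let $\sigma(j,1)=s_j$ for the input nodes $j$, let $\sigma(j,-1)=-1$ for $1\le j\le N$, and let $\sigma=1$ elsewhere. There is a sequence of at most $8N^2$ moves, independent of $s$, after which $\sigma(N,1)=F(s)$.
\end{lemma}

\begin{proof}
Given a node $k$ and a nonempty set $E$ of nodes, proceed as follows.
\begin{enumerate}
\item Use the edges from $(0,0)$ to $(N,0)$ in order. All these sites now hold $1$.
\item For $1\le j\le N$, use the edge from $(j,0)$ to $(j,1)$ if $j\in E$, and to $(j,-1)$ otherwise. This copies the value of that neighbor to $(j,0)$.
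\item Use the edges between $(1,0)$ and $(N,0)$ from left to right and back. These sites now all hold $\max_{j\in E}\sigma(j,1)$.
\item Use the edge from $(k,0)$ to $(k,1)$.
\end{enumerate}
These at most $4N$ moves replace $\sigma(k,1)$ by $\min\{\sigma(k,1),\max_{j\in E}\sigma(j,1)\}$. They change no other site outside $\{1,\dots,N\}\times\{0\}$. A max gate needs one such round, and a min gate needs two.
\end{proof}

We insert an idle stage after each move. This gives stages $k=0,\dots,K$ with $1\le K\le16N^2$, and states $\sigma^k$. At each odd stage one edge is \emph{open} and its move is made. All other edges, and all edges at even stages, are \emph{closed}.

\subsection{Two comparison lemmas}
Let $\theta\in(0,1)$ and $\delta:=(1+2C_0)\theta$. We work with the rescaled equation
\begin{equation}\label{Ueq}
\partial_tU=H(\theta^{-2}\nabla U),\qquad U(0,\cdot)=U_0,
\end{equation}
where $U_0$ is bounded and Lipschitz. Since $|H|\le1$,
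\begin{equation}\label{slow}
|U(t,x)-U(t',x)|\le|t-t'|.
\end{equation}
The function $-U(t,x_2,x_1)$ solves the same equation with the Hamiltonian $-H(-p_2,-p_1)$, which also satisfies \eqref{S}. By this symmetry, we only need to prove lower bounds.

\begin{lemma}\label{L.keep}
Let $I$ be a vertical segment. Suppose that $U(t',\cdot)\ge b$ on $I$, and that $U\ge b$ at the endpoints of $I$ during $[t',t'']$. Then $U(t'',\cdot)\ge b$ on $I$.
\end{lemma}

\begin{proof}
Say $I=\{0\}\times[y_0,y_1]$, and let $L>0$ be a Lipschitz constant of $U$. The function $b-L|x_1|$ is a subsolution because $H(p_1,0)\ge0$. For large $R$, it lies below $U$ on the parabolic boundary of $(t',t'']\times(-R,R)\times(y_0,y_1)$. The comparison principle gives the claim.
\end{proof}

\begin{lemma}\label{L.spread}
Let $\mathcal P$ be a compact convex polygon of horizontal width at most $1$, and fix a sign $\pm$. Call a side \emph{free} if its outer normal $n$ satisfies $|n_2|\le\pm\theta n_1$. Let $t\in(0,1]$. Suppose that $U_0+t\ge b$ on $\mathcal P$, and that $U(t,\cdot)\ge b$ on all sides that are not free. Then $U(t,\cdot)\ge b-\delta$ on $\mathcal P$.
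\end{lemma}

\begin{proof}
We treat the sign $+$; the other case is the mirror image. Let $d_i(x)$ be the distance from $x$ to the line containing the $i$-th free side, and let $n^i$ be its outer unit normal. In the interior of $\mathcal P$, set
\[
\psi(x):=\theta\Big(x_1-\min_{\mathcal P}x_1\Big)+\eps\sum_i\frac1{d_i(x)}\ge0.
\]
Since $\nabla(1/d_i)=n^i/d_i^2$, we have $\partial_1\psi\ge\theta$ and $|\partial_2\psi|\le\theta\,\partial_1\psi$. By \eqref{S}, $H(-\theta^{-2}\nabla\psi)\ge1-2C_0\theta$. Hence
\[
\phi(t',x):=b-t+(1-2C_0\theta)t'-\psi(x)
\]
is a subsolution for $0<t'\le t$. It lies below $U_0$ at $t'=0$ and tends to $-\infty$ at the free sides. On the other sides, $\phi\le b-(t-t')\le U$ by \eqref{slow}. Therefore $U(t,\cdot)\ge b-2C_0\theta-\psi$. Let $\eps\to0$ and use the continuity of $U$.
\end{proof}

\subsection{The initial datum}
Set
\[
a:=\frac1{2(K+1)},\qquad t_k:=2a(k+1),
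\]
so that $t_{-1}=0$ and $t_K=1$. Choose $\theta$ so that $\delta=a/(8K)$, and put $\rho:=\theta/(100K)$ and $r_k:=k\rho$. In the rest of this section, distances are taken in the maximum norm.

We define sets $\Gamma_k^\pm$ of positive and negative \emph{walls}. The set $\Gamma_0^+$ is the union of the vertical grid lines, minus the open $\frac18$-neighborhoods of the sites with $\sigma^0=-1$. The set $\Gamma_0^-$ is the union of the horizontal grid lines, minus the open $\frac18$-neighborhoods of the sites with $\sigma^0=1$. For $k\ge1$, the set $\Gamma_k^+$ consists of:
\begin{itemize}
\item for each vertical edge $[z,z+e_2]$ closed at stage $k$, the \emph{plate} $z+\{r_k\}\times[\frac18,\frac78]$;
\item if a horizontal edge $[z,z+e_1]$ is open at stage $k$, the \emph{rails} $z+[r_k,1-r_k]\times\{\pm r_k\}$ and the \emph{posts} $z+\{r_k,1-r_k\}\times\{r_k\le|x_2|\le\frac12\}$.
\end{itemize}
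The set $\Gamma_k^-$ is defined in the same way, with the two coordinate directions exchanged.

Let $\omega(x)$ be the distance from $x$ to the union of the grid lines. Then $\omega=r_k$ on $\Gamma_k^\pm$, and $\dist(\Gamma_k^+,\Gamma_k^-)\ge\frac1{10}$. Put
\[
U_0(x):=\sum_{k=0}^K(t_k+a)\Big[\Big(1-\frac3\rho\dist(x,\Gamma_k^+)\Big)_+-\Big(1-\frac3\rho\dist(x,\Gamma_k^-)\Big)_+\Big].
\]
All the terms have disjoint supports. Thus $|U_0|\le2$, and $U_0$ is $O(1/\rho)$-Lipschitz. Only $\Gamma_0^\pm$ depend on $s$, and the resulting family is simple. By \eqref{slow},
\begin{equation}\label{wall}
U(t,\cdot)\ge a\quad\text{on }\Gamma_k^+\quad\text{for }t\le t_k.
\end{equation}
The walls of stages later than $k$ do not affect $U_0$ on $\{\omega\le r_k\}$. As $t_k-t_{k-1}=2a$, we obtain, for $k\ge1$ and $\omega(x)\le r_k$,
\begin{equation}\label{clear}
\begin{aligned}
U_0(x)+t_k&\ge a&&\text{if }\dist(x,\Gamma_k^-)\ge\rho/3,\\
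U_0(x)+t_{k-1}&\ge a&&\text{if }\dist(x,\Gamma_k^-\cup\Gamma_{k-1}^-)\ge\rho/3.
\end{aligned}
\end{equation}

\begin{lemma}\label{L.anchor}
Let $k\ge1$, and let $e$ be a vertical edge closed at stage $k$. Then $U(t_k,\cdot)\ge a-\delta$ on the middle half of $e$. If $e$ is also closed at stage $k-1$, this bound holds at all times in $[t_{k-1},t_k]$.
\end{lemma}

\begin{proof}
Say $e=[0,e_2]$. Consider the trapezoid with vertices $(r_k,\frac18)$, $(r_k,\frac78)$, $(0,\frac34)$, $(0,\frac14)$. Its right side is the plate of $e$. Its other sides are free for the sign $-$, because $8r_k\le\theta$.

Every point of $\Gamma_j^-$ lies within $r_j$ of a horizontal grid line or of a vertical edge open at stage $j$. So the trapezoid is at distance at least $\frac1{10}$ from $\Gamma_j^-$ whenever $e$ is closed at stage $j$. Both claims now follow from \eqref{wall}, \eqref{clear} and Lemma \ref{L.spread}.
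\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $I_z$ and $J_z$ be the vertical and horizontal unit segments centered at the site $z$, and let $b_k:=a-4k\delta$. We prove by induction that
\begin{equation}\label{ind}
\sigma^k(z)=1\ \Rightarrow\ U(t_k,\cdot)\ge b_k\text{ on }I_z,\qquad
\sigma^k(z)=-1\ \Rightarrow\ U(t_k,\cdot)\le-b_k\text{ on }J_z.
\end{equation}
The construction respects the symmetry stated after \eqref{slow}, so we only treat the first implication. For $k=0$ it follows from \eqref{wall}. Let $k\ge1$, and let $e$ be the unique edge that is open at stage $k-1$ or at stage $k$.

\smallskip
\emph{Case 1: $\sigma^{k-1}(z)=\sigma^k(z)=1$.} Suppose first that $e$ is vertical and joins $z$ to $z'$. Then $\sigma^{k-1}(z')=1$. Indeed, if $e$ was open at stage $k-1$, its endpoints have equal values after that stage. If it is open at stage $k$, the minimum of their values is $1$. In this situation put $I:=I_z\cup I_{z'}$, and otherwise put $I:=I_z$.

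The endpoints of $I$ are midpoints of vertical edges that are closed at both stages. Lemmas \ref{L.anchor} and \ref{L.keep} therefore give $U(t_k,\cdot)\ge b_{k-1}-\delta$ on $I$.

\smallskip
\emph{Case 2: $\sigma^{k-1}(z)=-1$ and $\sigma^k(z)=1$.} Then $e$ is horizontal, is open at stage $k$, and joins $z$ to a site covered by Case 1. Say this site is $0$ and $z=e_1$; the other orientation is the mirror image. We apply Lemma \ref{L.spread} at time $t_k$, with the sign $+$, to the following polygons in turn:
\begin{enumerate}
\item the trapezoid with vertices $(0,\pm\frac12)$ and $(r_k,\pm r_k)$;
\item the rectangle $[r_k,1-r_k]\times[-r_k,r_k]$;
\item the trapezoid with vertices $(1-r_k,\pm\frac12)$ and $(1,\pm\frac14)$.
\end{enumerate}
They lie in $\{\omega\le r_k\}$. They are also at distance at least $\frac1{10}$ from $\Gamma_k^-$, which consists only of the plates of the other horizontal edges. So \eqref{clear} applies.

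The only side of (1) that is not free is $I_0$. The sides of (2) that are not free are the rails and the right side of (1). The only side of (3) that is not free is the union of two posts and the right side of (2). Using \eqref{wall} and Case 1, we get $U(t_k,\cdot)\ge b_{k-1}-4\delta=b_k$ on $\{1\}\times[-\frac14,\frac14]$. All vertical edges are closed at stage $k$, so Lemma \ref{L.anchor} covers the rest of $I_z$. This proves \eqref{ind}.

\smallskip
At $k=K$, we obtain $F(s)\,U(1,z_*)\ge a/2$, where $z_*=(N,1)$. Define $u_s(t,x):=U(t,z_*+\theta^{-2}x)$, which solves $\partial_tu_s=H(\nabla u_s)$. Since $1/\theta=O(K^2)$ and $1/\rho=O(K^3)$, its initial datum has Lipschitz constant $O(K^7)=O(N^{14})$.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{S5}

Encode a configuration by one bit for each cell and letter, equal to $1$ when the cell holds that letter. After one step, each bit is a maximum of minima of bits from three adjacent cells. (For a letter that is never produced, use the minimum of two different bits of one cell.) So one step is a translation-invariant monotone circuit of finite depth. We arrange it in layers of two-input gates, using $\max\{s,s\}$ to pass a bit on. Each layer has finitely many gates per cell.

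Fix a small $r>0$. Assign to the gates of each layer points $z\in\R^2$, periodically in $x_1$ with one period per cell, so that the boxes $z+r[-40,40]^2$ of that layer are disjoint. Each gate has two \emph{input rectangles} and an \emph{output square},
\[
z+r\big([-9,-1]\times[-1,1]\big),\qquad z+r\big([1,9]\times[-1,1]\big),\qquad z+r[-1,1]^2.
\]
The output squares of the last layer hold the bits of a configuration, and they also feed the first layer. We center the square of cell $0$ and letter $\alpha$ at the origin.

\smallskip
\emph{Step 1: the equation $\partial_tU=\cH_0(t,x,\nabla U)$.} We divide the time interval $[0,1]$ among the layers. Each layer has two phases, and the coefficients vanish near the ends of each phase.

In the first phase $m=0$. Inside the interior of each output square of the preceding layer, choose disjoint closed squares, one for each outgoing wire. We choose $f$ so that the transport equation carries each of these \emph{wire squares} onto the corresponding input rectangle. To do so, shrink the wire squares and translate them along paths whose projections to the cylinder $(\R/\Z)\times\R$ never collide. Then inflate them by affine maps. Such paths exist because the dimension is two. The velocity fields extend by cutoff to a smooth periodic field.

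In the second phase $f=0$, and $m$ depends only on $t$ in each box $z+r[-20,20]^2$. There the equation is $\partial_tU=m(t)|\partial_1U|$. Over an interval on which $m$ has one sign, its solution is the maximum (if $m\ge0$) or the minimum (if $m\le0$) of the data over a horizontal segment of half-length $|\int m|$. At a max gate, we first take the minimum with half-length $2r$ and then the maximum with half-length $4r$. At a min gate we exchange maximum and minimum.

We check the effect at a max gate, in units of $r$ and for $|x_2-z_2|\le r$. If $U\ge b$ on the right input rectangle, then $U\ge b$ on $[3,7]$ after the first operation and on $[-1,11]$ after the second. The left rectangle is symmetric. If $U\le b$ on both rectangles, then $U\le b$ on $[-11,11]$ after the first operation and on $[-7,7]$ after the second. In each case the bound holds on the output square, whatever the values of $U$ elsewhere. Min gates are symmetric.

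Now fix the letters of three adjacent cells, and a bit of the middle cell that equals $1$ after one step. Let $Q$ be its square, and let $E$ be the union of the squares of those bits of the three cells that equal $1$ before the step. Take a Lipschitz function $\psi_0$ with values in $[0,1]$ that vanishes outside $E$ and equals $1$ on the wire squares in $E$. By induction over the layers, the solution $\psi$ with datum $\psi_0$ satisfies
\begin{equation}\label{psi}
\psi(1,\cdot)\ge1\quad\text{on }Q.
\end{equation}
Up to periodicity, there are finitely many such pairs $(E,Q)$.

\smallskip
\emph{Step 2: the loss in one period.} In the variables $(Mt,Mx)$, the scheme has Hamiltonian $\cH_0$, viscosity $\mu:=M\nu$ and mesh sizes $h':=Mh$, $\tau':=M\tau$. These still satisfy \eqref{CFL}, and the grid is invariant under the periods of $\cH_0$. We claim that there is $\kappa>0$ such that, for small $\mu$, every discrete solution with $|V|\le1$ satisfies
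\begin{equation}\label{loss}
V(0,\cdot)\ge b\ \text{ on }E\quad\Longrightarrow\quad V(1,\cdot)\ge b-2e^{-\kappa/(2\mu)}\ \text{ on }Q.
\end{equation}
Here $b\le1$, and only grid points are considered. The proof is a discrete form of the exponential change of variables used for large deviations, as in \cite{EI}.

Let $\Psi$ be the discrete solution with datum $\psi_0$. Comparing $\Psi$ with its translates shows that the supremum of its difference quotients grows by a factor of at most $1+C\tau'$ per step. So they are bounded on $[0,1]$ by some $L\ge1$ independent of the mesh. As $\mu\to0$, \eqref{CFL} forces $h',\tau'\to0$, and the scheme is monotone, stable and consistent with the first-order equation. By \cite{BS} and \eqref{psi}, $\Psi(1,\cdot)\ge\frac34$ on $Q$ for all small $\mu$.

At each point, $\cF_t(U)(x)$ is the maximum or the minimum of two averages $\mathbb E[U]$ of $U$ over $x$ and its four neighbors. In each average, the neighbors have total weight $2\mu\tau'/h'^2$. Put $\kappa:=1/(8L^2)$ and $\lambda:=\kappa/\mu$, so that $\lambda Lh'\le1$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
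\[
\mathbb E\big[e^{-\lambda\Psi}\big]\le\exp\big(-\lambda\mathbb E[\Psi]+2\lambda^2L^2\mu\tau'\big)=\exp\big(-\lambda(\mathbb E[\Psi]-\tau'/4)\big).
\]
Increasing functions commute with maxima and minima. Hence
\[
\phi:=b-2\exp\big(-\lambda(\Psi-t/4)\big)\qquad\text{satisfies}\qquad\phi(t+\tau',\cdot)\le\cF_t(\phi(t,\cdot)).
\]
At $t=0$ we have $\phi\le b$ on $E$ and $\phi=b-2\le-1$ elsewhere. By monotonicity $V\ge\phi$, which gives \eqref{loss}. The same argument, applied to $-V$, gives the corresponding upper bound for the bits that equal $-1$.

\smallskip
\emph{Step 3: conclusion.} In the rescaled variables, let $g$ be the sum over all bits of the value of the bit times a cutoff. The cutoff takes values in $[0,1]$, equals $1$ on the square of the bit, and is supported in its box. Then $|V|\le1$, because constants solve the scheme.

Apply \eqref{loss} and its counterpart in each of the $M$ periods, starting from $b=1$. Since $\mu\le1/(C\log M)$, the total loss is at most $2M^{1-\kappa C/2}$. This is at most $\frac12$ for $C$ large, and the theorem follows. \qed

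\section{Lower bounds for parallel methods}\label{S6}

\begin{proof}[Proof of Corollary \ref{C1}]
(a) By De Morgan's laws, a Boolean circuit of size $N$ can be written as a monotone circuit $F$ of size $O(N)$ in its variables and their negations. Take $c$ and $(g_s)$ from Theorem \ref{T1}, or from Theorem \ref{T2} with $c=0$. Let $h=N^{-C}$ with $C$ a large integer. Then the norms of the data are at most $h^{-1/4}$.

By \eqref{CL}, the assumed circuit returns $u_s(1,0)$ with error $O(h^{1/4})$. For $C$ large this is less than the gap, so the sign of its output is $F(s)$. Since the family is simple, each binary digit of each rounded value of $g_s$ is a constant, a variable or a negated variable. Substituting these for the inputs gives the required circuit.

(b) Each rounded value of $g$ depends on at most one cell, so its digits are computed in constant depth. By Theorem \ref{T3}, the sign of the output of the assumed circuit gives the answer. It remains to note that $1/\nu=M^{1+o(1)}$.
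\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Let $H$ be convex. The optimal control formula \cite{Tran} gives
\[
u(1,0)=\sup_{|y|\le\ell}\,[g(y)-A(y)],
\]
where the action $A$ is bounded below, may be infinite, and does not depend on $g$. Cover the ball by $O(L^{2d})$ sets $Q_k$ of diameter at most $L^{-2}$, and pick $y_k\in Q_k$. Then $\max_k[g(y_k)-\inf_{Q_k}A]$ is within $1/L$ of $u(1,0)$. After discarding the infinite terms, this is a monotone network of depth $O(\log L)$. The concave case follows by changing signs.

For the lower bound, apply Theorem \ref{T1} or Theorem \ref{T2} to a monotone circuit for $\mathrm{Gen}_n$. For some $C$ and all large $n$, the data have norms at most $n^C$ and the gap exceeds $n^{-C}$. Take $n=\lfloor L^{1/C}\rfloor$. If a monotone network approximates $u(1,0)$ within $1/L$, then the sign of its output on $g_s$ is $\mathrm{Gen}_n(s)$.

Each input $g_s(x)$ of the network is a nondecreasing function of one bit, and taking the sign is also nondecreasing. So Theorem \ref{T.BEGJ} gives $D_H(L)+2\ge n^\eps$, which proves the claim for any $\gamma<\eps/C$.
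\end{proof}

\end{document}
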